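\documentclass[aps,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\renewcommand{\P}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Brunn--Minkowski Inequality for the Coulomb Energy and the Index of the Ginibre Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Ginibre matrix conditioned to have an atypical number of eigenvalues outside a centered disc rearranges its spectrum as in an optimal transport problem. Without rotational symmetry this link seems to be lost, because the Coulomb energy is not convex along optimal transport in dimension $d\ge2$. We prove that the convexity inequality holds along another coupling. For every $d\geq 2$, finitely many probability measures on $\R^d$ with a finite logarithmic moment can be coupled so that the Coulomb energy, expressed as a length, is superadditive under all nonnegative linear combinations. This yields a Pr\'ekopa--Leindler inequality for the minimal energy in external fields that are bounded below, with no convexity or symmetry assumption. For uniformly convex fields it yields a quadratic transport inequality with the optimal constant. For the real and complex Ginibre ensembles, the rate function at speed $N^2$ of the index relative to any closed region is bounded below by the cost of the nearest-point transport, and its value at index zero is convex under Minkowski combinations of regions.
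\end{abstract}

\maketitle

Large networks with random, non-reciprocal couplings serve as minimal models in ecology and neuroscience~\cite{may,scs}. A standard example is
\begin{equation}\label{eq:net}
\mathbf{x}(t+1)=S(\alpha\,\mathbf{J}\mathbf{x}(t)),\qquad S(0)=0,\quad S'(0)=1,
\end{equation}
where $\mathbf J$ is an $N\times N$ random matrix. The unstable directions at the origin correspond to the eigenvalues of $\mathbf J$ outside the disc of radius $1/\alpha$. In continuous time the disc becomes a half-plane, and delays or internal variables produce other shapes. One is thus led to the \emph{index} $N_K$, the number of eigenvalues outside a general closed set $K\subset\C$.

For symmetric couplings the eigenvalues form a logarithmic gas on the line, whose index was studied in~\cite{mnsv}. This gas has a convexity property that requires no explicit solution: its energy is convex when the quantile functions of two measures are interpolated linearly. This is displacement convexity in the sense of McCann~\cite{mccann}. It accounts for the sharp transport inequalities of~\cite{bv,hpu} and for Ledoux's free Brunn--Minkowski inequality~\cite{ledoux}; see~\cite{lp}.

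Now let $\mathbf J$ be a complex ($\beta=2$) or real ($\beta=1$) Ginibre matrix, with entries of variance $1/N$. Its empirical spectral measure $\rho_N$ satisfies a large deviation principle with speed $N^2$ and good rate function $\frac\beta2\I$, where~\cite{petz,baz}
\begin{equation}\label{eq:I}
\I[\mu]=\int|z|^2\,\mu(dz)-\iint\ln|z-z'|\,\mu(dz)\mu(dz')-\frac34 .
\end{equation}
In the real case the rate is infinite unless $\mu$ is invariant under conjugation. The minimizer is the circular law $\mu_\circ$. Allez, Touboul and Wainrib~\cite{atw} computed the rate of the index when $K$ is a centered disc. They observed that the constrained minimizer is obtained from $\mu_\circ$ by carrying the nearest charges onto $\partial K$, exactly as optimal transport would do.

For radial measures their observation has a short explanation. If $s(m)$, $0<m<1$, is the quantile function of $|z|$, Newton's theorem gives
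\begin{equation}\label{eq:radial}
\I[\mu]=\int_0^1\Big(s(m)^2-m-m\ln\frac{s(m)^2}{m}\Big)\,dm .
\end{equation}
This is a convex cost for moving the circle of radius $\sqrt m$ to radius $s(m)$.

For other measures, convexity along optimal transport fails. Take the uniform laws on two small discs centered at $\pm e^{i\theta}$, and on two discs of the same size centered at $\pm e^{-i\theta}$, with $0<\theta<\pi/4$. Optimal transport translates each disc to the nearer target. Halfway, the centers are $\pm\cos\theta$, and the logarithmic energy exceeds its common value at the two ends by $\frac12\ln(1/\cos\theta)$.

In this Letter we show that the convexity inequality is restored by a different coupling, in every dimension. Let $d\ge2$, and put
\[
g(x)=-\ln|x|\quad(d=2),\qquad g(x)=|x|^{2-d}\quad(d\ge3).
\]
We also write $g(r)$ for the value of $g$ at distance $r$. Let $\M$ be the set of probability measures on $\R^d$ with $\int\ln(1+|x|)\,d\mu<\infty$. The potential and the energy of $\mu\in\M$ are $U^\mu=g*\mu$ and $\E(\mu)=\int U^\mu d\mu\in(-\infty,\infty]$. Define the \emph{energy radius} $r(\mu)\in[0,\infty)$ by
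\[
g(r(\mu))=\E(\mu).
\]
It is the radius of the uniformly charged sphere that has the same energy as $\mu$. For a random vector $X$, the symbols $\E(X)$ and $r(X)$ refer to its law.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\mu_1,\dots,\mu_k\in\M$. There are random vectors $X_1,\dots,X_k$ on one probability space, with laws $\mu_1,\dots,\mu_k$, such that
\begin{equation}\label{eq:BM}
r(a_1X_1+\dots+a_kX_k)\ \ge\ a_1r(\mu_1)+\dots+a_kr(\mu_k)\qquad\text{for all }a_1,\dots,a_k\ge0 .
\end{equation}
\end{theorem}

The coupling does not depend on the coefficients. Since $r\mapsto g(r)$ is convex and decreasing, any $\mu_0,\mu_1\in\M$ therefore have a coupling for which
\begin{equation}\label{eq:convex}
\E\big((1-t)X_0+tX_1\big)\le(1-t)\E(\mu_0)+t\E(\mu_1),\qquad 0<t<1 .
\end{equation}

By an \emph{external field} we mean a Borel function $V:\R^d\to(-\infty,\infty]$ that is bounded below. Set $\E_V(\mu)=\E(\mu)+\int V d\mu$ and $e(V)=\inf_\M\E_V$.

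\begin{theorem}[Pr\'ekopa--Leindler inequality]\label{thm:PL}
Let $0<t<1$, and let $V_0,V_1,V$ be external fields with $e(V_0),e(V_1)<\infty$. If
\[
V((1-t)x+ty)\le(1-t)V_0(x)+tV_1(y)\qquad\text{for all }x,y\in\R^d,
\]
then $e(V)\le(1-t)e(V_0)+te(V_1)$.
\end{theorem}

Let $W_2$ denote the quadratic Wasserstein distance.

\begin{theorem}[Sharp transport inequality]\label{thm:T2}
Let $V$ be a lower semicontinuous external field with $e(V)<\infty$, such that $V-\kappa|x|^2$ is convex for some $\kappa>0$. Let $\mu_V$ be the minimizer of $\E_V$. Then
\begin{equation}\label{eq:T2}
\kappa\,W_2(\mu,\mu_V)^2\le\E_V(\mu)-e(V)\qquad\text{for all }\mu\in\M .
\end{equation}
For $V=\kappa|x|^2$, equality holds for every translate of $\mu_V$.
\end{theorem}

The minimizer exists, is unique and has compact support~\cite{st,chm}. Convex hard walls are allowed. Chafa\"i, Hardy and Ma\"ida proved a $W_1$ inequality of this type for general fields of at least quadratic growth, and asked for a $W_2$ version~\cite[Sec.~1.5.1]{chm}. Theorem~\ref{thm:T2} provides one for uniformly convex fields.

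We return to the index. For a nonempty closed set $K\subset\C$ and $0\le p\le1$, put
\[
\psi_K(p)=\inf\{\I[\mu]:\mu(K)\ge1-p\},\qquad
T_K(p)=\inf\Big\{\int\mathrm{dist}(z,K)^2\,d\nu:\ 0\le\nu\le\mu_\circ,\ \nu(\C)=1-p\Big\}.
\]
Thus $T_K(p)$ is the cost of meeting the constraint by carrying the nearest charges onto $K$. For a centered disc of radius $R<1$ and $p\le1-R^2$, the function $\psi_K$ is the one computed in~\cite{atw}. Atypically large indices are covered by taking for $K$ the closure of the unstable region.

\begin{corollary}\label{cor:index}
(a) For every such $K$ and $p$ one has $\psi_K(p)\ge T_K(p)$, and no constant larger than $1$ can be placed in front of $T_K$ for all $K$. For both Ginibre ensembles,
\[
\limsup_{N\to\infty}N^{-2}\ln\P[N_K\le pN]\le-\tfrac\beta2\,T_K(p).
\]
(b) Let $K_0,K_1$ be closed sets of positive capacity, and let $\mu_i$ minimize $\I$ among the probability measures on $K_i$. For $0<t<1$, let $K_t$ be the closure of $(1-t)K_0+tK_1$. Then
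\[
\psi_{K_t}(0)\le(1-t)\psi_{K_0}(0)+t\psi_{K_1}(0)-t(1-t)W_2(\mu_0,\mu_1)^2 .
\]
\end{corollary}

We now turn to the proofs. The plan is to imitate~\eqref{eq:radial}, with equilibrium measures of compact sets in the role of the circles. We first couple such measures by means of a minimum principle. We then cut an arbitrary measure into layers of this kind, and couple the layers one by one. For $a\in\R^k$ and $x=(x_1,\dots,x_k)\in(\R^d)^k$ we write $a\cdot x=\sum_ia_ix_i\in\R^d$.

We use three groups of classical facts~\cite{landkof,st,ps}. Measures in them have compact support, and ``q.e.'' means outside a polar set.

(P1) Positive measures of finite energy do not charge polar sets. The energy is weakly lower semicontinuous on the positive measures on a fixed compact set. On the closed ball $B$ of radius $1/4$ about the origin, $\E(\nu-\nu')>0$ for distinct positive measures $\nu,\nu'$ of finite energy. (The size of $B$ matters only when $d=2$.)

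(P2) A nonpolar compact set $K$ carries a unique probability measure $\omega_K$ of least energy. With $r(K):=r(\omega_K)$, one has $U^{\omega_K}\le g(r(K))$ everywhere, with equality q.e.\ on $K$. If $V$ is continuous on $B$ and $m>0$, then $\E(\nu)+\int Vd\nu$ has a unique minimizer $\nu$ among positive measures of mass $m$ on $B$. There is a constant $\gamma$ such that $2U^\nu+V\ge\gamma$ q.e.\ on $B$, with equality q.e.\ on the support of $\nu$.

(P3) Let $K$ be a finite union of closed balls, and let $\widehat K$ be the union of $K$ and the bounded components of its complement. Put
\[
G=g(r(K))-U^{\omega_K}\quad(d=2),\qquad G=1-U^{\omega_K}/g(r(K))\quad(d\ge3).
\]
Then $G$ is continuous, vanishes on $\widehat K$, and is positive and harmonic elsewhere. Every $f\in C(\widehat K)$ has a bounded continuous extension $H$ to $\R^d$ that is harmonic off $\widehat K$ and satisfies, as $|x|\to\infty$,
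\begin{equation}\label{eq:asym}
\begin{aligned}
d=2:&\qquad G(x)=\ln\frac{|x|}{r(K)}+o(1), && H(x)\to\int f\,d\omega_K,\\
d\ge3:&\qquad 1-G(x)\sim\Big(\frac{r(K)}{|x|}\Big)^{d-2}, && \frac{H(x)}{1-G(x)}\to\int f\,d\omega_K .
\end{aligned}
\end{equation}
The limits on the right say that $\omega_K$ is the harmonic measure seen from infinity.

The main idea is contained in the following lemma.

\begin{lemma}\label{lem:min}
Let $L>0$. For $1\le i\le k$, let $G_i:\R^d\to[0,\infty)$ and $H_i:\R^d\to\R$ be continuous functions, both harmonic on $\{G_i>0\}$, and suppose that $\{G_i\le L\}$ is compact. Take finitely many $a^j\in\R^k$ and $\varphi_j\in C^2(\R^d)$ with $\Delta\varphi_j\le0$, and put
\[
F(x)=\sum_iH_i(x_i)+\sum_j\varphi_j(a^j\cdot x),\qquad
S_\ell=\{x:G_1(x_1)=\dots=G_k(x_k)=\ell\}.
\]
If $F\ge0$ on $S_0\cup S_L$, then $F\ge0$ on $S_\ell$ for every $0\le\ell\le L$.
\end{lemma}

\begin{proof}
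Consider the random $d\times d$ matrix $Q=\zeta\,\mathrm{Id}+A$, where $A$ is antisymmetric, and $\zeta$ and the $A_{pq}$, $p<q$, are independent standard Gaussian variables. For $\xi\in\R^d$, the vector $A\xi$ is orthogonal to $\xi$ and has covariance $|\xi|^2\mathrm{Id}-\xi\xi^{T}$. Hence
\begin{equation}\label{eq:noise}
\mathbb E\big[(Q\xi)(Q\xi)^T\big]=|\xi|^2\,\mathrm{Id},\qquad \langle\xi,Q\xi\rangle=\zeta|\xi|^2 .
\end{equation}
So $Q\xi$ is isotropic and linear in $\xi$, while its component along $\xi$ involves only the scalar $\zeta$.

Suppose that $F(x^*)<0$ for some $x^*\in S_{\ell^*}$ with $0\le\ell^*\le L$. Let $D=\{|y|\le R\}$ contain all the sets $\{G_i\le L\}$ in its interior. Choose $\delta>0$ so small that $F_\delta=F+\delta\sum_i(R^2-|x_i|^2)$ is still negative at $x^*$. Let $(x^n,\ell_n)$ minimize
\[
\Phi_n(x,\ell)=F_\delta(x)+n\sum_i\big(G_i(x_i)-\ell\big)^2
\]
on $D^k\times[0,L]$. The minimum is at most $F_\delta(x^*)$, so $G_i(x_i^n)-\ell_n\to0$. A subsequence therefore converges to a point $(\bar x,\bar\ell)$ with $\bar x\in S_{\bar\ell}$ and $F(\bar x)\le F_\delta(\bar x)\le F_\delta(x^*)<0$. The hypothesis forces $0<\bar\ell<L$.

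Fix a large $n$ in this subsequence. Then $(x^n,\ell_n)$ is an interior minimum, all the $G_i(x^n_i)$ are positive, and $\Phi_n$ is $C^2$ nearby. Put $\lambda_i=2n(G_i(x^n_i)-\ell_n)$. Positivity of the Hessian says that, for all $v\in(\R^d)^k$ and $\tau\in\R$,
\begin{equation}\label{eq:hess}
\sum_i\nabla^2(H_i+\lambda_iG_i)(v_i,v_i)+\sum_j\nabla^2\varphi_j(a^j\cdot v,a^j\cdot v)-2\delta\sum_i|v_i|^2+2n\sum_i\big(\langle\nabla G_i,v_i\rangle-\tau\big)^2\ge0 ,
\end{equation}
where all derivatives are taken at the minimum.

We insert $v_i=Q\xi_i$, with the following choices. If no $\nabla G_i$ vanishes, take $\xi_i=\nabla G_i/|\nabla G_i|^2$ and $\tau=\zeta$. If some $\nabla G_{i_0}$ vanishes, take a unit vector for $\xi_{i_0}$, take $\xi_i=0$ for $i\ne i_0$, and $\tau=0$. In both cases the last sum in~\eqref{eq:hess} is zero; in the first case this is the second identity in~\eqref{eq:noise}. Moreover $a^j\cdot v=Q(a^j\cdot\xi)$. By the first identity in~\eqref{eq:noise}, the expectation of~\eqref{eq:hess} reads
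\[
\sum_i|\xi_i|^2\,\Delta(H_i+\lambda_iG_i)+\sum_j|a^j\cdot\xi|^2\,\Delta\varphi_j-2\delta d\sum_i|\xi_i|^2\ge0 .
\]
The first sum vanishes, the second is nonpositive, and the last term is strictly negative. This is a contradiction.
\end{proof}

By duality, the minimum principle produces a coupling of equilibrium measures.

\begin{lemma}\label{lem:couple}
Let $K_1,\dots,K_k$ be nonpolar compact sets and $r_i=r(K_i)$. There is a coupling $\pi$ of $\omega_{K_1},\dots,\omega_{K_k}$ such that, for all $z\in\R^d$ and all nonzero $a\in[0,\infty)^k$,
\begin{equation}\label{eq:pot}
\int g(a\cdot x-z)\,\pi(dx)\le g\Big(\sum_ia_ir_i\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth radial probability density $\chi$ supported in the unit ball, and put $\chi_\varepsilon=\varepsilon^{-d}\chi(\cdot/\varepsilon)$ and $g_\varepsilon=g*\chi_\varepsilon$. The function $g_\varepsilon$ is smooth and superharmonic. By Newton's theorem it equals $g$ on $\{|x|\ge\varepsilon\}$, satisfies $g_\varepsilon(x)\ge g(\max(|x|,\varepsilon))$, and increases to $g$ as $\varepsilon\downarrow0$.

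Assume first that each $K_i$ is a finite union of closed balls. Take $f_i\in C(\widehat K_i)$, and let $G_i,H_i$ be given by (P3). Take finitely many $c_j\ge0$, $\varepsilon_j>0$, $z_j\in\R^d$ and nonzero $a^j\in[0,\infty)^k$. Put
\[
F(x)=\sum_iH_i(x_i)+\sum_jc_j\,g_{\varepsilon_j}(a^j\cdot x-z_j),\qquad
\Lambda=\sum_i\int f_i\,d\omega_{K_i}+\sum_jc_j\,g\Big(\sum_ia^j_ir_i\Big).
\]
Let $b$ be the minimum of $F$ on $S_0=\prod_i\widehat K_i$. We claim that
\begin{equation}\label{eq:dual}
b\le\Lambda .
\end{equation}

To prove this we send all $k$ points to infinity along one ray. Let $\ell_\infty=\infty$ if $d=2$, and $\ell_\infty=1$ if $d\ge3$. Fix a unit vector $u$. For $\ell$ close to $\ell_\infty$, the intermediate value theorem gives $s_i>0$ such that $x(\ell)=(s_1u,\dots,s_ku)\in S_\ell$. As $\ell\uparrow\ell_\infty$ we have $s_i\to\infty$. By~\eqref{eq:asym}, $s_i\sim r_ie^\ell$ if $d=2$, and $s_i\sim r_i(1-\ell)^{-1/(d-2)}$ if $d\ge3$. With $c=\sum_jc_j$, it follows that
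\begin{equation}\label{eq:ray}
F(x(\ell))+c\ell\to\Lambda\quad(d=2),\qquad \frac{F(x(\ell))}{1-\ell}\to\Lambda\quad(d\ge3).
\end{equation}

Let $d=2$. On $S_L$ we have $|x_i|\le Ce^L$, and the $H_i$ are bounded. Hence $F+cL$ is bounded below on $S_L$, uniformly in $L$. For $\eta>0$, the function $F+(c+\eta)G_1(x_1)-b$ is thus nonnegative on $S_0$, and on $S_L$ for all large $L$. Lemma~\ref{lem:min} applies to it, the extra terms being absorbed in $H_1$. Letting $\eta\downarrow0$ gives $F+c\ell\ge b$ on every $S_\ell$, and~\eqref{eq:ray} gives~\eqref{eq:dual}.

Let $d\ge3$. As $L\uparrow1$, the functions $H_i(x_i)$ tend to zero uniformly on $S_L$, and $g_\varepsilon\ge0$. For $\eta>0$, the function $F-b(1-G_1(x_1))+\eta$ is thus nonnegative on $S_0$, and on $S_L$ for all $L$ close to $1$. Lemma~\ref{lem:min} and $\eta\downarrow0$ give $F\ge b(1-\ell)$ on every $S_\ell$ with $\ell<1$. Again~\eqref{eq:ray} gives~\eqref{eq:dual}.

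Now consider the following weakly closed conditions on a probability measure $\pi$ on the compact set $S_0$:
\[
\int f(x_i)\,d\pi\le\int f\,d\omega_{K_i},\qquad \int g_\varepsilon(a\cdot x-z)\,d\pi\le g\Big(\sum_ia_ir_i\Big),
\]
for all $i$, $f\in C(\widehat K_i)$, $\varepsilon$, $a$ and $z$. Suppose that finitely many of them, written $\int h_l\,d\pi\le t_l$, have no common solution. Then the compact convex set of vectors $(\int h_l\,d\pi-t_l)_l$ is strictly separated from the closed negative orthant. So some combination of the functions $h_l-t_l$ with nonnegative coefficients is strictly positive on $S_0$. This contradicts~\eqref{eq:dual}.

By compactness, some $\pi$ satisfies all the conditions. The first family, applied to $\pm f$, identifies its marginals. The second gives~\eqref{eq:pot} by monotone convergence.

For general $K_i$, choose finite unions of closed balls $K_i^n\supset K_i$ lying within distance $1/n$ of $K_i$. Then $r(K_i^n)\ge r_i$, so the corresponding couplings $\pi^n$ satisfy~\eqref{eq:pot}. By lower semicontinuity, so does a weak limit point $\pi$. Its $i$-th marginal is carried by $K_i$ and has energy at most $g(r_i)$, hence equals $\omega_{K_i}$.
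\end{proof}

Next we cut a measure into layers. For $n\ge1$ and $1\le l\le n$, put $w_l=(2l-1)/n^2$, so that $\sum_lw_l=1$. If $\nu_1,\dots,\nu_n$ are compactly supported probability measures with $U^{\nu_l}\le u_l$ everywhere, for constants $u_l$, then
\begin{equation}\label{eq:shell}
\E\Big(\frac1n\sum_l\nu_l\Big)\le\sum_lw_lu_l .
\end{equation}
Indeed, the mutual energy of $\nu_l$ and $\nu_{l'}$ is at most $u_{\max(l,l')}$, and exactly $2l-1$ ordered pairs have maximum $l$. The next lemma says that, for well chosen layers, this bound loses nothing in the limit.

\begin{lemma}\label{lem:layers}
Let $\mu$ be a probability measure on $B$ with a finite continuous potential. There are nonpolar compact sets $K^n_l\subset B$, $1\le l\le n$, such that, as $n\to\infty$,
\[
\mu^n:=\frac1n\sum_l\omega_{K_l^n}\to\mu\quad\text{weakly},\qquad E_n:=\sum_lw_l\,g(r(K_l^n))\to\E(\mu).
\]
\end{lemma}

\begin{proof}
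Put $V=-2U^\mu$ and $J(\nu)=\E(\nu)+\int Vd\nu$. For $\nu$ of finite energy, $J(\nu)=\E(\nu-\mu)-\E(\mu)$. For $m>0$, let $\nu_m$ and $\gamma_m$ be the minimizer of mass $m$ and the constant given by (P2). Write $J_m=J(\nu_m)$, and let $K(m)$ be the support of $\nu_m$, which is nonpolar. By (P1), $\nu_1=\mu$ and $J_1=-\E(\mu)$.

Integrate the identity $2U^{\nu_m}+V=\gamma_m$ against $\omega_{K(m)}$. Since $U^{\omega_{K(m)}}=g(r(K(m)))$ holds $\nu_m$-almost everywhere, Fubini's theorem gives
\begin{equation}\label{eq:gamma}
\gamma_m=2m\,g(r(K(m)))+\int V\,d\omega_{K(m)} .
\end{equation}
For $m,m'>0$, (P1) and (P2) also give
\[
J_{m'}-J_m=\int(2U^{\nu_m}+V)\,d(\nu_{m'}-\nu_m)+\E(\nu_{m'}-\nu_m)\ge\gamma_m(m'-m).
\]
So $m\mapsto J_m$ is convex, with the nondecreasing subgradient $\gamma_m$. Energies on $B$ are positive. Hence $\gamma_m\ge\min_BV$ by~\eqref{eq:gamma}, and $m\min_BV\le J_m\le J(m\mu)$, so that $J_m\to0$ as $m\downarrow0$. Therefore $\int_0^1\gamma_m\,dm=J_1$, with a bounded monotone integrand.

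Take $m_l=(l-\frac12)/n$ and $K_l^n=K(m_l)$, and note that $w_l=2m_l/n$. By~\eqref{eq:shell} and~\eqref{eq:gamma},
\[
J_1\le J(\mu^n)\le E_n+\int Vd\mu^n=\frac1n\sum_l\gamma_{m_l}\longrightarrow J_1 .
\]
Thus $(\mu^n)$ is a minimizing sequence. By lower semicontinuity and uniqueness, it converges weakly to $\mu$. Then $\int Vd\mu^n\to-2\E(\mu)$, and so $E_n\to\E(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that the $\mu_i$ have compact supports and finite continuous potentials. Both sides of~\eqref{eq:BM} scale in the same way under a common dilation, so we may assume that the supports lie in $B$.

Let $K^n_{i,l}$ be the layers of $\mu_i$ given by Lemma~\ref{lem:layers}, and put $r_{i,l}=r(K^n_{i,l})$. For each $l$, let $\pi_l$ be the coupling that Lemma~\ref{lem:couple} attaches to $K^n_{1,l},\dots,K^n_{k,l}$. Let $X^n$ have law $\frac1n\sum_l\pi_l$. By~\eqref{eq:pot} and~\eqref{eq:shell}, for all nonzero $a\in[0,\infty)^k$,
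\[
\E(a\cdot X^n)\le\sum_lw_l\,g\Big(\sum_ia_ir_{i,l}\Big).
\]
The function $s\mapsto g^{-1}(\sum_lw_lg(s_l))$ on $(0,\infty)^n$ is the weighted power mean of exponent $2-d$, or the geometric mean if $d=2$. It is concave and homogeneous of degree one, hence superadditive. Therefore
\[
r(a\cdot X^n)\ge\sum_ia_i\,g^{-1}\Big(\sum_lw_l\,g(r_{i,l})\Big)\longrightarrow\sum_ia_i\,r(\mu_i).
\]
The laws of $X^n$ do not depend on $a$. Any weak limit point is a coupling of the $\mu_i$, and it satisfies~\eqref{eq:BM} because $r$ is upper semicontinuous by (P1).

If the $\mu_i$ only have compact supports, apply this to the measures $\mu_i*\chi_\varepsilon$. They have smooth potentials, and $r(\mu_i*\chi_\varepsilon)\ge r(\mu_i)$ because $g*\chi_\varepsilon*\chi_\varepsilon\le g$. Take a limit point of the couplings as $\varepsilon\downarrow0$.

In general, let $\mu_i^R$ be $\mu_i$ conditioned on $\{|x|\le R\}$. For large $R$ we have $\mu_i^R\le2\mu_i$. Also $\liminf_R r(\mu_i^R)\ge r(\mu_i)$: this is trivial if $\E(\mu_i)=\infty$, and follows from dominated convergence otherwise. The corresponding couplings $X^R$ are tight, and the variables $\ln(1+|a\cdot X^R|)$ are uniformly integrable. The kernel $g(y-y')+\ln(1+|y|)+\ln(1+|y'|)$ is nonnegative and lower semicontinuous. Hence $\E(a\cdot X)\le\liminf\E(a\cdot X^R)$ along any subsequence converging in law to some $X$, and $X$ satisfies~\eqref{eq:BM}.
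\end{proof}

The other results follow from~\eqref{eq:convex}. Below, $(X_0,X_1)$ is that coupling of $\mu_0$ and $\mu_1$, and $\mu_t\in\M$ is the law of $(1-t)X_0+tX_1$.

\begin{proof}[Proof of Theorems~\ref{thm:PL} and~\ref{thm:T2}]
Under the hypothesis of Theorem~\ref{thm:PL},
\[
e(V)\le\E_V(\mu_t)\le(1-t)\E_{V_0}(\mu_0)+t\E_{V_1}(\mu_1).
\]
Taking the infimum over $\mu_0$ and $\mu_1$ proves that theorem.

Now let $V-\kappa|x|^2$ be convex, and let $\E_V(\mu_0)$ and $\E_V(\mu_1)$ be finite. Both measures then have second moments, and
\begin{equation}\label{eq:strong}
\E_V(\mu_t)\le(1-t)\E_V(\mu_0)+t\E_V(\mu_1)-\kappa\,t(1-t)\,\mathbb E|X_0-X_1|^2 .
\end{equation}
The last expectation is at least $W_2(\mu_0,\mu_1)^2$. Take $\mu_0=\mu_V$ and $\mu_1=\mu$, and bound the left side below by $e(V)$. Dividing by $t$ and letting $t\downarrow0$ gives~\eqref{eq:T2}. If $V=\kappa|x|^2$, then $\mu_V$ is centered, and for its translate by $y$ both sides of~\eqref{eq:T2} equal $\kappa|y|^2$.
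\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:index}]
For $d=2$ and $V=|z|^2$, inequality~\eqref{eq:T2} reads $W_2(\mu,\mu_\circ)^2\le\I[\mu]$. If $\mu(K)\ge1-p$, every transport of $\mu_\circ$ to $\mu$ carries a mass at least $1-p$ into $K$, and so costs at least $T_K(p)$. Hence $\psi_K\ge T_K$. The set $\{\mu:\mu(K)\ge1-p\}$ is weakly closed, so the large deviation upper bound applies to it. For the unit disc centered at a distant point $y$ we have $\psi_K(0)\le|y|^2$ and $T_K(0)\ge(|y|-2)^2$, so the constant is optimal. Part (b) is~\eqref{eq:strong} with $V=|z|^2$, since $\mu_t$ is carried by $K_t$.
\end{proof}

Theorem~\ref{thm:T2} also gives a bound at finite $N$, at every temperature and in every dimension $d\ge2$. Consider the gas with density $Z_N^{-1}e^{-\frac\beta2\mathcal H_N}$ on $(\R^d)^N$, where
\[
\mathcal H_N=\sum_{i\ne j}g(x_i-x_j)+N\sum_iV(x_i),
\]
and let $\rho_N$ be its empirical measure. The complex Ginibre ensemble is the case $d=\beta=2$, $V=|z|^2$.

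\begin{corollary}\label{cor:conc}
Let $\beta,\kappa>0$ and $V\in C^2(\R^d)$, with $V-\kappa|x|^2$ convex and $\Delta V$ bounded. There is $C=C(V,\kappa,\beta,d)$ such that, for all $N\ge2$ and $s>0$,
\[
\P\big[W_2(\rho_N,\mu_V)\ge s+N^{-1/d}\big]\le\exp\Big(-\frac{\beta\kappa}2N(N-1)s^2+\frac\beta2N\,g(N^{-1/d})+CN^{2-2/d}\Big).
\]
\end{corollary}

\begin{proof}
We use the smearing argument of~\cite{chm}. Let $\tilde\rho$ be obtained from $\rho_N$ by spreading each charge uniformly on a sphere of radius $\varepsilon=N^{-1/d}$. Newton's theorem and the bound on $\Delta V$ give
\[
N^2\E_V(\tilde\rho)\le\mathcal H_N+Ng(\varepsilon)+CN^2\varepsilon^2 .
\]
Put $W=W_2(\tilde\rho,\mu_V)$. On the event in question $W\ge s$. The triangle inequality also gives $NW^2\ge\frac12\sum_i|x_i|^2-CN$. So on this event, by~\eqref{eq:T2},
\[
\mathcal H_N\ge N^2e(V)+\kappa N(N-1)s^2+\frac\kappa2\sum_i|x_i|^2-Ng(\varepsilon)-CN^{2-2/d}.
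\]
Since $\mu_V$ has a density of finite entropy~\cite{chm}, Jensen's inequality with respect to $\mu_V^{\otimes N}$ gives $\ln Z_N\ge-\frac\beta2N^2e(V)-CN$. The remaining Gaussian integral is at most $e^{CN}$.
\end{proof}

Two examples show that these inequalities leave little room. First, in the plane the translates are not the only extremals of~\eqref{eq:T2}. The elliptic law $\mu^\tau$, $0\le\tau\le1$, is the image of $\mu_\circ$ under $z\mapsto z+\tau\bar z$. This map is the gradient of a convex function, so $W_2(\mu^\tau,\mu_\circ)^2=\tau^2/2$. It preserves the energy of $\mu_\circ$, because $\ln|1+\tau e^{-2i\theta}|$ has mean zero. Hence $\I[\mu^\tau]=\tau^2/2$ as well.

Second, the Coulomb exponent cannot be lowered slightly. Let $d\ge3$ and replace $g$ by $|x|^{-s}$, with $\max(0,d-4)<s<d-2$. For $V=|x|^2$ the minimizer has a density proportional to $(R^2-|x|^2)^{1-(d-s)/2}$ on a ball~\cite{cs}. Add to it the density $n^{-1}\partial_1(\phi\sin nx_1)$, where $\phi\ge0$ is a small nonzero smooth function with compact support inside the ball. The linear term in $\E_V$ vanishes by minimality, and the quadratic term is $O(n^{s-d})=o(n^{-2})$ by Plancherel's formula. Testing against the $1$-Lipschitz function $n^{-1}\cos nx_1$ shows that $W_2\ge c/n$. Thus~\eqref{eq:T2} fails for these kernels, and therefore so does~\eqref{eq:convex}.

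The closest earlier results concern capacities of sets. Applied to equilibrium measures, Theorem~\ref{thm:main} gives $r(K_0+K_1)\ge r(K_0)+r(K_1)$. This inequality is due to Pommerenke~\cite{pommerenke} for planar continua, to Borell~\cite{borell} for convex bodies with $d\ge3$, and to Akman~\cite{akman} for general compact sets. Clark and Laugesen~\cite{cl1,cl2} study its analogues for Riesz capacities, partly by optimal transport. To our knowledge, the versions with prescribed marginals or with external fields are new for $d\ge2$.

Several ingredients of the proof are borrowed. Matching the levels of capacitary potentials is the idea behind~\cite{pommerenke,borell,colesanti}, and maximum principles involving several points were developed by Korevaar~\cite{korevaar}. In the level-set argument for capacities the gradients at the extremum are parallel. Here the functions $H_i$ destroy this alignment, and the matrix $Q$ in~\eqref{eq:noise} is what handles gradients in arbitrary directions. Formula~\eqref{eq:gamma} is the Mhaskar--Saff formula~\cite{st}. Lemma~\ref{lem:layers} is a discrete form of the Buyarov--Rakhmanov representation~\cite{br}, whose planar counterpart is Laplacian growth~\cite{hm}.

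At finite $N$, the sharp Poincar\'e inequality for symmetric observables of the complex Ginibre gas was obtained recently by Chafa\"i~\cite{chafai}, and independently by Suzuki; see the account in~\cite{rosenzweig}. Apart from Corollary~\ref{cor:conc}, our statements concern the energy functional, that is, the order $N^2$. We do not prove an exact Pr\'ekopa--Leindler inequality for the $N$-particle partition function, and we leave open whether one holds at $\beta=2$. We also make no claim of Minkowski convexity for $\psi_K(p)$ when $p>0$.

For networks such as~\eqref{eq:net}, these results give information on stability regions for which the constrained gas has no explicit solution. The cost of any prescribed index is bounded below by an integral over the unit disc that involves only the distance to the region. Moreover, if a control parameter moves the stability region by Minkowski interpolation, the rate $\psi_K(0)$ of a vanishing unstable fraction is convex in that parameter. This covers the shift of a half-plane by a leak term, and the dilation of any convex region with nonempty interior by the inverse gain.

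\end{document}
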